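# On Relative-Error Design for Decentralized Hypothesis Testing with Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizers for decentralized hypothesis testing are usually chosen by optimizing an *f-divergence* or a *surrogate loss*, because the error probability itself is considered intractable. We show that for conditionally independent sensors, which may all be different, the error probability can be minimized within a factor $1+\varepsilon$, even when it is exponentially small. Suppose that the observation alphabets are finite, the numbers of hypotheses and of messages per sensor are fixed, and the finite log-likelihood ratios of the messages are bounded by $\Delta$. Our algorithm then takes time $n^{\mathrm{poly}(\Delta/\varepsilon)}$ on inputs of length $n$, which is polynomial for fixed $\Delta$ and $\varepsilon$. In time $\exp(\mathrm{poly}(\Delta\varepsilon^{-1}\log n))$, we also compute a list of designs such that every design is matched by a single member, within a factor $1\pm\varepsilon$, for all priors and all nonnegative losses at once. The dependence on $\Delta$ cannot be removed. Without a bound on $\Delta$, approximation within a factor $2^{n^{1-\gamma}}$ is NP-hard for every $\gamma>0$, already for two hypotheses and one-bit messages.

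## 1 Introduction

In decentralized detection, each sensor compresses its observation into a short message, and a fusion center decides among several hypotheses [17]. The aim is to choose the quantizers so that the decision is rarely wrong. Since the work of Kailath [11] and of Poor and Thomas [15], the usual method has been to optimize an $f$-divergence instead. Nguyen, Wainwright and Jordan [13, 14] identified optimized surrogate risks with negative $f$-divergences. They showed that only the variational distance, up to scaling and affine terms, always ranks quantizers as the error probability does; see [8] for several hypotheses. No other divergence is therefore an exact substitute, and the question remains whether the error probability can be minimized efficiently.

For dependent observations, exact minimization is NP-hard with two sensors [20]. Under conditional independence, likelihood-ratio quantizers suffice [19], but searching over them takes time exponential in the number of sensors. For many identically distributed sensors, the optimal error exponent is known [18]; see [16] for recent work on this criterion. For such sensors and two hypotheses, Chen and Papamarcou [3] showed under regularity conditions that identical quantizers lose only a bounded factor. These results do not provide arbitrary accuracy for a given heterogeneous network. The accuracy that matters is relative: the error of a large network is typically exponentially small, so an additive guarantee does not separate good designs from poor ones.

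Our main contribution is an approximation scheme with relative error for conditionally independent sensors. To our knowledge, it is the first. Each sensor chooses from an explicit menu of options, subject to a common budget, and $\Delta$ bounds the finite log-likelihood ratios of the messages. For fixed numbers of hypotheses and actions, the scheme finds a design within a factor $1+\varepsilon$ of the optimal Bayes risk in time $n^{\mathrm{poly}(\Delta/\varepsilon)}$ (Theorem 7). It applies to the class of all quantizers of a finite alphabet with a fixed number of messages. It also applies to learning from polynomially many labeled samples, provided that the nonzero probabilities are at least inverse polynomial (Corollary 10).

Two further results describe the reach of this scheme. First, for fixed $\Delta$, $\varepsilon$ and number of hypotheses, quasi-polynomially many designs represent all designs under all nonnegative losses simultaneously (Theorem 8), and polynomially many do not (Proposition 9). Second, when $\Delta$ is unrestricted, conditional independence does not permit even a very coarse approximation unless P = NP (Theorem 11).

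The proofs use the Hellinger transform, a family of divergences that factorizes over sensors. We combine exponential tilting, as in sharp large deviation theory [1], with moment matching and Fourier analysis. The latter tools have been used to cover sums of independent variables in total variation [5, 7], and Fourier expansions combined with dynamic programming give additive guarantees in stochastic optimization [12]. The new step is a family of additive statistics, whose size does not depend on the number of sensors, that determines the risk to relative accuracy. It requires no non-lattice or nondegeneracy assumption.

## 2 Background

We first describe the design problem and its loss functions, and then express the risk in terms of log-likelihood ratios.

### 2.1 Decentralized detection

The hypothesis $Y$ takes $M$ values. There are $S$ sensors, whose messages $Z^1,\dots,Z^S$ are independent given $Y$. Each sensor has a finite *menu* of options. An option for sensor $j$ has a nonnegative integer price, and specifies for each message $z$ the rational vector
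$$w(z)=\big(P(Z^j=z\mid Y=y)\big)_{y}.$$
A *design* $Q$ selects one option per sensor. Its price is the sum of the selected prices. For $z=(z^1,\dots,z^S)$, its likelihood vector $w_Q(z)$ is the coordinatewise product of the selected vectors. Menus and prices can describe quantizers, noisy links, rate allocation and sensor selection.

Let $n\ge2$ be the binary length of the input. Then $S\le n$, and every nonzero input probability is at least $2^{-n}$. The *dynamic range* is at most the integer $\Delta\ge1$ if every option satisfies
$$w(z)_y\le e^{\Delta}\,w(z)_{y'}\quad\text{whenever both entries are positive.}$$
Zero probabilities are allowed.

### 2.2 Loss functions and divergence measures

**Definition 1.** *A* risk function *is a map $\Phi:[0,\infty)^M\to[0,\infty)$ that is nondecreasing in each coordinate and satisfies $\Phi(\lambda v)=\lambda\Phi(v)$ for $\lambda\ge0$. The risk of a design is*
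$$R_\Phi(Q):=\sum_z\Phi(w_Q(z)).\tag{1}$$
*We say that $\Phi$ has $K$ actions if $\Phi(v)=\min_{1\le a\le K}\sum_y b_{ay}v_y$ with all $b_{ay}\ge0$.*

**Bayes risk.** For a prior $p$ and costs $c(a,y)\ge0$, take $b_{ay}=p_y\,c(a,y)$. Then (1) is the risk of the optimal fusion rule. The error probability is the case $K=M$ with 0-1 costs.

**Surrogate losses.** For $M=2$ and a margin loss $\phi\ge0$, take $\Phi(v)=\inf_\alpha\{p_1\phi(\alpha)v_1+p_2\phi(-\alpha)v_2\}$. Then (1) is the optimal $\phi$-risk, which is a negative $f$-divergence [13].

**Hidden states.** Suppose that the sensors are independent given the label and a hidden variable with a fixed number of values. This dependent model is covered by letting $Y$ be the pair, with costs that depend only on the label.

Universal equivalence [13] compares two losses across all designs. We shall instead compare two designs across losses.

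**Definition 2.** *A design $Q'$* $\varepsilon$-matches *$Q$ for $\Phi$ if $|R_\Phi(Q')-R_\Phi(Q)|\le\varepsilon R_\Phi(Q)$.*

Throughout, $0<\varepsilon\le1/2$. The positive constants $c,C$ depend only on $M$ and $K$ unless otherwise stated, and may change from line to line. By rescaling, it suffices to obtain accuracy $C\varepsilon$ for sufficiently small $\varepsilon$. We write $|\cdot|$ for the Euclidean norm.

### 2.3 Log-likelihood ratios and the Hellinger transform

We begin by removing zeros. For sets of hypotheses $I'\subseteq I$, let $R^{I,I'}(Q)$ be the sum of $\Phi(w_Q(z)\mathbf 1_{I'})$ over those $z$ for which $w_Q(z)$ is positive on $I$. Here $v\mathbf 1_{I'}$ is $v$ with its coordinates outside $I'$ set to zero. Möbius inversion on the support of $w_Q(z)$, together with monotonicity, gives
$$R_\Phi(Q)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}R^{I,I'}(Q),\qquad 0\le R^{I,I'}(Q)\le R_\Phi(Q).\tag{2}$$
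There are $3^M$ terms, so it suffices to preserve each of them to relative accuracy $C\varepsilon$. Terms with $|I|\le1$ do not depend on the design.

Fix $I$ and label its elements $0,\dots,d$, with $d\ge1$. For $x\in\mathbb R^d$, put $x_0=0$. An option of sensor $j$ defines a measure $\nu_j$ on $[-\Delta,\Delta]^d$: each message that is positive on $I$ contributes mass $w(z)_0$ at the point $(\log(w(z)_y/w(z)_0))_{y=1}^d$. A design defines $\nu=\nu_1*\cdots*\nu_S$, and
$$R^{I,I'}(Q)=\int F\,d\nu,$$
where $F(x)$ is the value of $\Phi$ at the vector with entries $e^{x_y}$ on $I'$ and zeros elsewhere. Monotonicity and homogeneity imply
$$F(x+u)\ge F(x)\min_{0\le y\le d}e^{u_y}.\tag{3}$$
In particular, $e^{-|u|}F(x)\le F(x+u)\le e^{|u|}F(x)$.

The *Hellinger transform* is
$$H(\zeta):=\int e^{\zeta\cdot x}\,d\nu(x)=\prod_jH_j(\zeta),\qquad\zeta\in\mathbb C^d,$$
where $H_j$ is the transform of $\nu_j$. For $d=1$ and $0<s<1$, the quantity $-H(s)$ is the $f$-divergence with $f(u)=-u^s$. We always have $|H(s+it)|\le H(s)$. Let $\Theta:=\{s\in[0,\infty)^d:\sum_y s_y\le1\}$. If $\nu_j\ne0$, then $2^{-n}\le H_j(s)\le1$ on $\Theta$.

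Finally, let $\xi$ be a standard Gaussian vector, and let $\rho$ be the density of the convolution of $\nu$ with the law of $\varepsilon\xi$. By (3),
$$e^{-C\varepsilon}\int F\,d\nu\le\int F\rho\,dx\le e^{C\varepsilon}\int F\,d\nu.\tag{4}$$
Fourier inversion gives, for every real vector $s$,
$$\rho(x)e^{s\cdot x}=(2\pi)^{-d}\int H(s+it)\,e^{\varepsilon^2(s+it)\cdot(s+it)/2}\,e^{-it\cdot x}\,dt.\tag{5}$$
For $|s|\le2$, the Gaussian factor has modulus at most $Ce^{-\varepsilon^2|t|^2/2}$.

## 3 Correspondence between additive statistics and risk

In this section, $I$ is fixed and every $\nu_j$ is nonzero. We bound $\rho$ by an explicit envelope and compare the envelope with the risk. We then show that if two designs have nearly equal statistics, their densities differ by a small multiple of the envelope.

### 3.1 Properties of tilted measures

For a real vector $s$, let $L_1,\dots,L_S$ be independent, with $L_j$ distributed as $e^{s\cdot x}d\nu_j(x)/H_j(s)$. Their sum $L$ has characteristic function $\psi(t)=H(s+it)/H(s)$. Its mean $m_s$ and covariance $\Sigma_s$ are the gradient and Hessian of $\log H$ at $s$.

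Set $\Lambda=C_0\Delta$, where the integer $C_0\ge2d$ will be fixed in Lemma 4. Define
$$\Gamma_s:=\Sigma_s+\Lambda^2\,\mathrm{Id},\qquad V_s:=(\det\Gamma_s)^{-1/2},\qquad\|x\|_s:=(x^{\mathsf T}\Gamma_s^{-1}x)^{1/2}.$$
We have $|m_s|\le S\Lambda$ and $\Gamma_s\preceq2S\Lambda^2\,\mathrm{Id}$. Since $|u\cdot L_j|\le\Lambda|u|/2$, changing the tilt by $u$ changes each probability in the law of $L_j$ by a factor of at most $e^{\Lambda|u|}$. A variance is a minimum of mean squared deviations, so
$$e^{-\Lambda|u|}\,\Gamma_s\preceq\Gamma_{s+u}\preceq e^{\Lambda|u|}\,\Gamma_s.\tag{6}$$

Partition frequency space into *cells*, namely cubes of side $1/\Lambda$ centered at the points of $\Lambda^{-1}\mathbb Z^d$. For $0<a\le\Lambda$,
$$\sum_{\text{cells}}\ \sup_{t\in\text{cell}}e^{-a^2|t|^2}\le C(\Lambda/a)^d.\tag{7}$$

When the log-likelihood ratios lie near a lattice, $\psi$ has narrow peaks away from the origin. The next lemma controls all such peaks by choosing a suitable real representative of each phase.

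**Lemma 3.** *Fix $s$ and a cell with center $\tau$. For each option there is a function $U_j$ of $L_j$, with $|U_j|\le7$ and $U_j\equiv\tau\cdot L_j\pmod{2\pi}$, that has the following properties. For a design and a point $t=\tau+h$ of the cell, put $W_j=U_j+h\cdot L_j$ and $v(t)=\sum_j\operatorname{Var}W_j$. Then:*

*(a) $\psi(t)=\mathbb E\exp(i\sum_jW_j)$, $\ |W_j-\mathbb EW_j|\le7$, and $|\psi(t)|\le e^{-cv(t)}$.*

*(b) For each $a>0$, $\ \int_{\rm cell}e^{-av(t)}dt\le C_aV_s$.*

*The constants do not depend on $C_0$.*

*Proof.* For some $\theta\in\{0,\pi\}$, the phase $\tau\cdot L_j$ is within $\pi/2$ of $\theta$, modulo $2\pi$, with probability at least $1/2$. Let $U_j$ be its representative nearest to $\theta$. We use only the weaker properties
$$|U_j-\theta|\le3.2,\qquad P(|U_j-\theta|\le2)\ge1/3,$$
which can be secured with finite precision.

Since $|h\cdot L_j|\le1/4$, the first two assertions of (a) follow. Let $(\tilde U_j,\tilde W_j)$ be an independent copy of $(U_j,W_j)$. If $|\tilde U_j-\theta|\le2$, then $|W_j-\tilde W_j|\le5.7<2\pi$. On this range, $1-\cos u\ge cu^2$. Hence
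$$1-|\mathbb Ee^{iW_j}|^2=\mathbb E[1-\cos(W_j-\tilde W_j)]\ge c\,\mathbb E\big[(W_j-\tilde W_j)^2\,\mathbf 1\{|\tilde U_j-\theta|\le2\}\big]\ge\frac c3\operatorname{Var}W_j.$$
Multiplying the resulting bounds on $|\mathbb Ee^{iW_j}|$ proves (a).

For (b), the function $v(\tau+h)+\Lambda^2|h|^2$ extends to a nonnegative quadratic polynomial on $\mathbb R^d$ with quadratic part $h^{\mathsf T}\Gamma_sh$. On the cell, $\Lambda^2|h|^2\le d/4$. The integral is therefore at most $e^{ad/4}(\pi/a)^{d/2}V_s$. ∎

**Lemma 4.** *If $C_0$ is a sufficiently large constant, the following hold for every $s\in\Theta$.*

*(a) For all $x$, $\ \rho(x)\le C(\Lambda/\varepsilon)^dH(s)V_s\exp(-s\cdot x-\|x-m_s\|_s)$.*

*(b) With $\xi$ independent of $L$, the density of $L+\Lambda\xi$ is at least $cV_s$ on the ellipsoid $\|x-m_s\|_s\le1$.*

*Proof.* (a) By (5), (7) and Lemma 3, every real $s'$ with $|s'|\le2$ satisfies
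$$\rho(x)\le C(\Lambda/\varepsilon)^dH(s')V_{s'}e^{-s'\cdot x}.$$
This settles the case $x=m_s$. Otherwise, take $s'=s+u$ with $u=\Gamma_s^{-1}(x-m_s)/\|x-m_s\|_s$. Then $u^{\mathsf T}\Gamma_su=1$, so $|u|\le1/\Lambda$. By (6) and Taylor's theorem,
$$V_{s+u}\le CV_s,\qquad\log H(s+u)\le\log H(s)+u\cdot m_s+e/2.$$
The claim follows because $u\cdot(x-m_s)=\|x-m_s\|_s$.

(b) We compare with the Gaussian density of mean $m_s$ and covariance $\Gamma_s$, which is at least $(2\pi)^{-d/2}e^{-1/2}V_s$ on the ellipsoid. Put $q(t)=t^{\mathsf T}\Sigma_st$. The two densities differ everywhere by at most
$$\int\big|\psi(t)-e^{it\cdot m_s-q(t)/2}\big|\,e^{-\Lambda^2|t|^2/2}\,dt.$$

For $|t|\le c_1/\Delta$, with $c_1$ a small constant, expanding each factor of $\psi$ gives
$$\log\psi(t)=it\cdot m_s-q(t)/2+O(\Delta|t|\,q(t)).$$
The difference inside the integral is then at most $C\Delta|t|e^{-q(t)/8}$. This region contributes at most $C(\Delta/\Lambda)V_s$.

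For $|t|>c_1/\Delta$, we have $e^{-\Lambda^2|t|^2/2}\le e^{-c_1^2C_0^2/4}e^{-\Lambda^2|t|^2/4}$. By Lemma 3 and (7), this region contributes at most $Ce^{-c_1^2C_0^2/4}V_s$.

The constants in both estimates are independent of $C_0$. A large enough $C_0$ therefore makes the total at most half of the Gaussian lower bound. ∎

### 3.2 From the Hellinger transform to the risk

Call $G$ *elementary* if $G(x)=\min_{y\in A}b_ye^{x_y}$, where $\emptyset\ne A\subseteq\{0,\dots,d\}$ and all $b_y>0$. The important feature of part (a) below is that its constant does not depend on $S$.

**Lemma 5.** *For every design and every elementary $G$, there is an $s^*\in\Theta$ with the following properties.*

*(a) If $s\in\Theta$ and $|s-s^*|\le(100S\Lambda^2)^{-1}$, then*
$$H(s)V_s\int G(x)\,e^{-s\cdot x-\|x-m_s\|_s/4}\,dx\le e^{C\Delta^2}\int G\,d\nu.$$

*(b) If $G$ is the function $G_a(x):=\min_{0\le y\le d}e^{x_y-a_y}$ for some $a\in\mathbb R^d$, then*
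$$H(s^*)e^{-s^*\cdot a}\le e^{C\Delta^2}S^{d/2}\int G_a\,d\nu.$$

*Proof.* Identify $s\in\Theta$ with a probability vector by setting $s_0=1-\sum_{y\ge1}s_y$. Let $s^*$ minimize $\log H(s)+\sum_{y\in A}s_y\log b_y$ over probability vectors supported on $A$. Write $m$, $V$ and $\|\cdot\|$ for the quantities at $s^*$.

By first-order optimality, $s^*$ is supported on those $y\in A$ that minimize $m_y+\log b_y$. Consequently,
$$\log G(x)\le\sum_{y\in A}s^*_y(x_y+\log b_y),\qquad\text{with equality at }x=m.$$
Thus the log-concave function $g(x):=G(x)e^{-s^*\cdot x}$ is maximal at $m$, and it is nonincreasing along rays from $m$.

We also have $g(x+u)\le e^{2|u|}g(x)$. Under the tilt $s^*$, this gives $\mathbb Eg(L+\Lambda\xi)\le e^{C\Delta^2}\mathbb Eg(L)$. By Lemma 4(b),
$$\int G\,d\nu=H(s^*)\,\mathbb Eg(L)\ge e^{-C\Delta^2}H(s^*)V\int_{\|x-m\|\le1}g\,dx.\tag{8}$$

To prove (a), put $u=s-s^*$. The bound on $|u|$ and (6) give
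$$H(s)V_s\le CH(s^*)V,\qquad\|x-m_s\|_s\ge0.99\|x-m\|-1,\qquad|u\cdot x|\le1+\|x-m\|/50.$$
The left side in (a) is therefore at most $CH(s^*)V\int g(x)e^{-\|x-m\|/5}dx$. Monotonicity along rays implies
$$\int_{\|x-m\|\le r}g\,dx\le r^d\int_{\|x-m\|\le1}g\,dx\qquad(r\ge1).$$
Summing over the shells $r-1\le\|x-m\|\le r$ and applying (8) proves (a).

For (b), note that $g(m)=e^{-s^*\cdot a}$. The ellipsoid in (8) contains the Euclidean unit ball about $m$, on which $g\ge e^{-2}g(m)$. Finally, $V\ge(2S\Lambda^2)^{-d/2}$. ∎

### 3.3 From additive statistics to the Hellinger transform

Given $0<\eta<1/2$, set
$$T=2\varepsilon^{-1}\sqrt{\log(1/\eta)},\qquad J=\lceil C_1\log(1/\eta)\rceil,\qquad\delta=\eta\,(SJ)^{-C_2J},\tag{9}$$
where $C_1,C_2$ are sufficiently large constants. The *signature* of an option at the tilt $s$ consists of:

- the number $\log H_j(s)$;
- for each cell meeting the ball $|t|\le T$, all joint cumulants of $(U_j,L_j)$ of orders $1,\dots,J$.

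The signature of a design is the sum of the signatures of its options. It has at most $C(\Lambda T)^dJ^{d+1}$ coordinates. In what follows, primes denote the quantities of a second design $Q'$.

**Lemma 6.** *If the signatures of $Q$ and $Q'$ at $s\in\Theta$ differ by at most $\delta$ in every coordinate, then for all $x$,*
$$|\rho(x)-\rho'(x)|\le C(\Lambda/\varepsilon)^d\,\eta^{1/4}\,H(s)V_s\,e^{-s\cdot x-\|x-m_s\|_s/4}.$$

*Proof.* The signature contains $\log H(s)$, $m_s$ and $\Sigma_s$. Hence
$$|\log H'(s)-\log H(s)|\le\delta,\qquad|m_s-m_s'|\le1,\qquad\tfrac12\Gamma_s\preceq\Gamma'_s\preceq2\Gamma_s.\tag{10}$$

Fix $t$ in a cell that meets $|t|\le T$, and let $W=\sum_jW_j$. Cumulants are multilinear and add over independent summands. The first $J$ cumulants of $W$ and $W'$ therefore differ by at most $(d+1)^J\delta$. In particular, $|v(t)-v'(t)|\le1$, and Lemma 3 gives
$$|\psi(t)|+|\psi'(t)|\le Ce^{-cv(t)}.\tag{11}$$

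We claim that $|\psi(t)-\psi'(t)|\le C\eta$. By (11), we may assume that $v(t)\le C\log(1/\eta)$. Put $\bar W=W-\mathbb EW$. Its summands are centered and bounded by 7, so
$$\mathbb Ee^{2|\bar W|}\le2e^{Cv(t)}\le\eta^{-C}.$$
The remainder in the Taylor expansion of $\mathbb Ee^{i\bar W}$ to order $J$ is at most
$$\frac{\mathbb E|\bar W|^{J+1}}{(J+1)!}\le2^{-J-1}\eta^{-C}\le\eta,$$
by the choice of $C_1$. The same holds for $W'$.

It remains to compare the Taylor polynomials. A cumulant of $W$ or $W'$ of order $r\ge2$ has modulus at most $S(Cr)^r$, by Cauchy's estimate for the cumulant generating function of each summand. A central moment of order $r\le J$ is a sum of at most $J^J$ products of cumulants whose orders total $r$. Corresponding central moments thus differ by at most $(SJ)^{CJ}\delta\le\eta$, by the choice of $C_2$. The means also differ by at most $\eta$. This proves the claim.

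Combining the claim with (10) and (11), we obtain on these cells
$$|H(s+it)-H'(s+it)|\le C\eta^{1/2}H(s)e^{-cv(t)/2}.$$
On the remaining cells, $e^{-\varepsilon^2|t|^2/2}\le\eta\,e^{-\varepsilon^2|t|^2/4}$, and we apply Lemma 3 to each design separately. Now (5), (7) and Lemma 3(b) give
$$|\rho(x)-\rho'(x)|\le C(\Lambda/\varepsilon)^d\eta^{1/2}H(s)V_se^{-s\cdot x}.$$
On the other hand, Lemma 4(a) and (10) give
$$|\rho(x)-\rho'(x)|\le C(\Lambda/\varepsilon)^dH(s)V_se^{-s\cdot x-\|x-m_s\|_s/2}.$$
The geometric mean of these two bounds is the stated bound. ∎

## 4 Approximate equivalence of designs and decentralized detection

We now turn these estimates into algorithms. All real quantities below are computed by arithmetic, exponentials and logarithms, and the required precision can be reached within the stated running times. No exact comparison of transcendental numbers is needed.

### 4.1 Minimizing the Bayes risk

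**Theorem 7.** *Fix $M$ and $K$, and consider conditionally independent sensors with dynamic range at most $\Delta$.*

*(a) In time $n^{(\Delta/\varepsilon)^C}$, a deterministic algorithm computes from the menus a list of designs with the following property. For every design $Q$ and every $\Phi$ with $K$ actions, some member of the list has price at most that of $Q$ and $\varepsilon$-matches $Q$ for $\Phi$.*

*(b) Suppose that the input also includes a rational $\Phi$ with $K$ actions and a feasible budget. Within the same time bound, one can find a design within the budget whose risk is at most $1+\varepsilon$ times the minimum over all such designs.*

*Proof.* (a) Choose $\eta$ so that Lemmas 5(a) and 6 together give
$$\int G\,|\rho-\rho'|\,dx\le\varepsilon\int G\,d\nu\tag{12}$$
whenever their hypotheses hold. We can take $\log(1/\eta)\le C(\Delta^2+\log(1/\varepsilon))$. Then $T$, $J$ and the length of a signature are at most $(\Delta/\varepsilon)^C$.

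*The algorithm.* For each $I$ with $|I|\ge2$, take a rational net of $\Theta$ of radius $(100S\Lambda^2)^{-1}$. A *guess* assigns $2^MM^K$ net points to each such $I$. There are at most $(n\Delta)^C$ guesses.

For each guess, attach to every option its signatures at all the guessed points. Approximate each coordinate within $\delta/(2S)$ by an integer multiple of $\delta/(2S)$. For each $I$, add one exact coordinate that indicates whether $\nu_j=0$. When $\nu_j=0$, set the other coordinates for that $I$ to zero.

Process the sensors in order. For each attainable sum of the attached vectors, keep one partial design of least price. The list consists of all complete designs kept, over all guesses.

*Running time.* Each coordinate of an option has modulus at most $n+(CJ\Delta)^{CJ}$. By (9), the number of attainable sums is at most $n^{(\Delta/\varepsilon)^C}$. The running time has a bound of the same form.

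*Correctness.* Fix $Q$ and $\Phi$. For each guess, the list contains a design $Q'$ of no greater price with the same rounded sum as $Q$. For each $I$, either $\nu=\nu'=0$, or both measures are nonzero and their signatures at the guessed points differ by at most $\delta$.

Consider a term of (2) with $\nu\ne0$. Its integrand has the form $F(x)=\min_a\sum_yb_{ay}e^{x_y}$ with $b_{ay}\ge0$. For each map $\sigma$ from actions to $I$, put
$$G^\sigma(x)=\min_a\,b_{a\sigma(a)}\,e^{x_{\sigma(a)}}.$$
Each $G^\sigma$ is elementary or identically zero. Selecting the largest summand for each action shows that
$$\max_\sigma G^\sigma\le F\le M\max_\sigma G^\sigma.$$

For a given $I$, at most $2^MM^K$ such functions arise. Some guess therefore contains, for every nonzero $G^\sigma$ in every term, a net point close enough to its $s^*$ for Lemma 5(a) to apply. For that guess, (12) yields
$$\int F|\rho-\rho'|\,dx\le M\varepsilon\sum_\sigma\int G^\sigma d\nu\le M^{K+1}\varepsilon\int F\,d\nu.$$
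Equations (4) and (2) complete the proof of (a).

(b) It suffices to evaluate the risk of each listed design within a factor $1+\varepsilon$. This is a standard rounding argument; compare [9] for total variation. Round every nonzero input probability down to an integer power of $1+\varepsilon/(2S)$. By monotonicity and homogeneity, the risk changes by a factor of at most $1+\varepsilon$. The rounded vector $w_Q(z)$ takes at most $(CnS^2/\varepsilon)^M$ values, and their multiplicities can be counted one sensor at a time. This takes time polynomial in $n/\varepsilon$, whatever the value of $\Delta$. ∎

### 4.2 Equivalence for all loss functions

In Theorem 7, the matching design may depend on $\Phi$. We next remove this dependence, together with the restriction on the number of actions.

**Theorem 8.** *Fix $M$, and consider conditionally independent sensors with dynamic range at most $\Delta$. In time $\exp((\Delta\varepsilon^{-1}\log n)^C)$, a deterministic algorithm computes a list with the following property. For every design $Q$, a single member of the list has price at most that of $Q$ and $\varepsilon$-matches $Q$ for every risk function $\Phi$.*

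*Proof.* Let $\eta=(\varepsilon/S)^{C_3}e^{-C_3\Delta^2}$ for a large constant $C_3$, and define $T$ by (9). For each $I$, put $\Omega=\{s+it:s\in\Theta,\ |t|\le T\}$.

*Labels.* We first label partial designs so that equal labels imply
$$|H(\zeta)-H'(\zeta)|\le\eta\,H(\operatorname{Re}\zeta)\qquad(\zeta\in\Omega).\tag{13}$$
Partial designs with $\nu=0$ receive a special label. For the others, let $r=1/(20d\Delta)$, and cover $\Omega$ by $(C\Delta T)^{2d}$ polydiscs of radius $r/2$ with centers in $\Omega$.

Fix a center $\zeta_0=s_0+it_0$. For complex $h$ with $|h|_\infty\le r$, we have $|e^{h\cdot x}-1|\le1/16$ on $[-\Delta,\Delta]^d$. Hence both $H_j(\zeta_0+h)$ and $H_j(s_0+h)$ differ from their values at $h=0$ by at most $H_j(s_0)/16$.

Partition the sensors into sets $A_1,A_2$ such that the ratio $|H_j(\zeta_0)|/H_j(s_0)$ is at least $1/4$ on $A_1$ and at most $1/2$ on $A_2$. Then $H(\zeta_0+h)=e^{\Psi(h)}\Pi(h)$, where
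$$\Psi(h)=\sum_{j\in A_1}\log H_j(\zeta_0+h)+\sum_{j\in A_2}\log H_j(s_0+h),\qquad\Pi(h)=\prod_{j\in A_2}\frac{H_j(\zeta_0+h)}{H_j(s_0+h)}.$$
Choose the branches of the logarithms to have bounded imaginary part. Both functions are holomorphic for $|h|_\infty\le r$, and there
$$|\Psi|\le Cn^2,\qquad|\Pi|\le1,\qquad|e^{\Psi(h)}|\le H(s_0+\operatorname{Re}h).$$

Expand $\Psi$ and $\Pi$ in powers of $h/r$. By Cauchy's estimates, their coefficients of degree at most $C\log(n/\eta)$, rounded to accuracy $c\eta$, determine both functions within $\eta/4$ for $|h|_\infty\le r/2$. The label records these rounded coefficients for all centers and all $I$. Equal labels give
$$|H-H'|\le|e^\Psi|\,\big(|\Pi-\Pi'|+|e^{\Psi'-\Psi}-1|\big)\le\eta\,|e^\Psi|,$$
which implies (13). There are at most $\exp((\Delta\varepsilon^{-1}\log n)^C)$ labels.

*The algorithm.* Process the sensors in order. Extend every retained partial design by every option, and keep one of least price for each label.

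Given $Q$, follow its options, replacing the current partial design by its retained representative after each step. Let $Q'$ be the result. Its price is at most that of $Q$. Multiplying both transforms by $H_j$ preserves an inequality of the form (13), because $|H_j(\zeta)|\le H_j(\operatorname{Re}\zeta)$. Induction on the sensors therefore gives
$$|H(\zeta)-H'(\zeta)|\le\big((1+\eta)^S-1\big)H(\operatorname{Re}\zeta)\le2S\eta\,H(\operatorname{Re}\zeta)\qquad(\zeta\in\Omega).$$

*Comparison of risks.* If $\nu=0$, this inequality forces $\nu'=0$. Otherwise, split the integral in (5) at $|t|=T$. For all $s\in\Theta$ and $a\in\mathbb R^d$, we obtain
$$|\rho(a)-\rho'(a)|\le C\varepsilon^{-d}S\eta\,H(s)e^{-s\cdot a}.$$
For each $a$, take the tilt provided by Lemma 5(b). By (3), $F\ge F(a)G_a$. Hence
$$F(a)\,|\rho(a)-\rho'(a)|\le\varepsilon^{-d}S^{1+d/2}e^{C\Delta^2}\eta\int F\,d\nu.$$
If $C_3$ is large enough, the integral of the left side over the box $|a|_\infty\le S\Delta+1$ is at most $\varepsilon\int F\,d\nu$.

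The contribution to $\int F\rho$ from outside the box is at most
$$\mathbb E\big[e^{\varepsilon|\xi|}\mathbf 1\{\varepsilon|\xi|>1\}\big]\int F\,d\nu\le C\varepsilon\int F\,d\nu,$$
and likewise for $Q'$. Equations (4) and (2) finish the proof, since $Q'$ was chosen without reference to $\Phi$. ∎

In particular, the list contains a $(1+\varepsilon)$-optimal design for every prior and every nonnegative surrogate loss.

**Remark:** The list also serves Neyman–Pearson and minimax criteria. Fix finitely many actions, nonnegative costs and a fusion rule for $Q$. Some randomized rule for $Q'$ then has conditional risk at most $1+\varepsilon$ times as large under every hypothesis. Otherwise, a separating hyperplane would give a prior for which $R_\Phi(Q')>(1+\varepsilon)R_\Phi(Q)$.

The simultaneous guarantee cannot be achieved by a list of polynomial length.

**Proposition 9.** *For $M=2$, $\Delta=1$ and $\varepsilon=1/2$, no polynomial in $n$ bounds the length of the shortest list with the property in Theorem 8.*

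*Proof.* Fix $q$. Give every sensor the same menu: one uninformative option, and $q$ binary symmetric channels with distinct rational crossover probabilities in $[1/3,1/2)$. Let their log-likelihood ratios be $\pm\lambda_1,\dots,\pm\lambda_q$. A design that uses them $N_1,\dots,N_q$ times has
$$\log H(s)=\sum_{\ell=1}^qN_\ell\log\frac{\cosh(\lambda_\ell(s-1/2))}{\cosh(\lambda_\ell/2)}.$$
The $q$ functions in this sum are linearly independent. Indeed, in the derivative of a nontrivial combination, the largest $\lambda_\ell$ present contributes an uncancelled pole at $1/2+i\pi/(2\lambda_\ell)$.

Two designs matched by the same list member have risks within a factor 3 for every $\Phi$. By Lemma 5(b) and the inequality $G_a(x)\le e^{s(x-a)}$ for $0\le s\le1$,
$$\log\int G_a\,d\nu=\min_{0\le s\le1}\{\log H(s)-sa\}+O(\log S),$$
uniformly in $a$. By convex duality, the two functions $\log H$ differ by $O(\log S)$ on $[0,1]$. The two count vectors therefore differ by $O_q(\log S)$.

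There are at least $(S/q)^q$ count vectors, so the list has length $\Omega_q((S/\log S)^q)$. Since $n=O_q(S)$ and $q$ is arbitrary, the claim follows. ∎

### 4.3 Quantizer design and learning

We now return to the setting of [13]. Sensor $j$ observes $X^j$ in a finite alphabet and may use any quantizer with $k$ messages, possibly randomized. The observations are independent given $Y$.

**Corollary 10.** *Fix $M$, $K$ and $k$, on which the constants may now depend. Suppose that each sensor satisfies one of two conditions: $P(x\mid y)\le e^\Delta P(x\mid y')$ for all $x,y,y'$, or every nonzero $P(x\mid y)$ is at least $e^{-\Delta}$. Let nonnegative rational costs for $K$ actions be given.*

*(a) If the distributions are given as rational numbers, one can find quantizers whose Bayes risk is at most $1+\varepsilon$ times the optimum in time $n^{(\Delta/\varepsilon)^C}$.*

*(b) Suppose that the distributions are unknown, every hypothesis has positive prior probability, and each $P(X^j=x,Y=y)$ is either zero or at least $\beta$. Then*
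$$N\ge CS^2\varepsilon^{-2}\beta^{-1}\log\frac{2S}{\alpha\beta}$$
*labeled samples suffice to find quantizers and a fusion rule with the same guarantee, with probability at least $1-\alpha$. Apart from the encoding of the costs, the running time is $N^{(\Delta/\varepsilon)^C}$.*

*Proof.* (a) We use the usual extreme point argument [19]. The risk is concave in the array $(w(z))_{z\le k}$ of each sensor. This array ranges over a polytope in $\mathbb R^{kM}$, so some optimal design uses only vertices.

Discard letters that have probability zero under every hypothesis. A vertex is the unique maximizer of a generic linear functional $\sum_z\lambda_z\cdot w(z)$, and is attained by the quantizer
$$x\mapsto\arg\max_z\ \lambda_z\cdot P(x\mid\cdot).$$
This quantizer is constant on each region of the arrangement of hyperplanes $(\lambda_z-\lambda_{z'})\cdot P(x\mid\cdot)=0$. In the fixed dimension $kM$, these regions can be enumerated in polynomial time.

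We thus obtain menus of polynomial size consisting of deterministic quantizers. Either assumption makes their dynamic range at most $\Delta$, and Theorem 7 applies.

(b) There are at most $S/\beta$ nonzero probabilities $P(X^j=x,Y=y)$. By the multiplicative Chernoff bound [4] and a union bound, with probability at least $1-\alpha$ all their empirical frequencies are correct within a factor $e^{\pm\varepsilon/S}$. Zero probabilities are estimated exactly.

The fitted conditionally independent model then gives the probability of every $(x^1,\dots,x^S,y)$ within a factor $e^{\pm3\varepsilon}$. The same holds for the risk of every choice of quantizers and fusion rule. The fitted model satisfies the assumptions with $\Delta+2$ in place of $\Delta$. Apply (a) to it and use its Bayes fusion rule. The true risk is at most $(1+\varepsilon)e^{6\varepsilon}$ times the optimum. ∎

The guarantee in (b) remains multiplicative when the optimal error is far smaller than $1/N$. In that regime, a good design will typically make no errors on the training sample.

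## 5 Hardness for unrestricted likelihood ratios

We finally show that the dependence on $\Delta$ belongs to the problem itself. On a logarithmic scale, a network of very reliable sensors behaves like a knapsack interdiction game. Our encoding of vertex cover by numbers with distinct pairwise sums follows an idea used for such games by Caprara, Carvalho, Lodi and Woeginger [2]; the game is due to DeNegre [6].

**Theorem 11.** *Consider two equally likely hypotheses, conditionally independent sensors with at most three observation letters each, and one-bit messages.*

*(a) For every fixed $\gamma>0$, it is NP-hard to find quantizers whose error probability is within a factor $2^{n^{1-\gamma}}$ of the optimum.*

*(b) Under the exponential time hypothesis, there is a $c>0$ such that no algorithm achieves a factor 2 in time $n^{O(\Delta^c)}$.*

*Proof.* We are given a graph on the vertices $1,\dots,r$ and an integer $\kappa\le r$, and must decide whether there is a vertex cover of size at most $\kappa$.

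*Items.* Put $B=50r^4$. Create an item of weight $\omega_v=7r^3+2r^2v+v^2$ for each vertex $v$, an item of weight $B-\omega_u-\omega_v$ for each edge $uv$, and one spare item of weight $B-1$.

We claim that a set of items has total weight $B$ exactly when it consists of an edge and its two endpoints. Vertex weights lie in $(7r^3,10r^3]$ and total less than $B$, while every other weight exceeds $B/2$. The spare item cannot be completed to weight $B$. A set of weight $B$ therefore contains exactly one edge $uv$, together with vertices of total weight $\omega_u+\omega_v\in(14r^3,20r^3]$. There must be exactly two such vertices. Their total weight determines both $u+v$ and $u^2+v^2<2r^2$, so they are $u$ and $v$.

*Sensors.* Let $P_0,P_1$ denote the laws under the two hypotheses. Put $b=r+1$, $a_j=b\omega_j$ and $A=\sum_ja_j$. Let $t=2^{-\ell}$, where the integer $\ell\ge2$ is chosen below.

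- An edge item or the spare item has a binary sensor with $P_0(1)=P_1(0)=t^{a_j}$.
- A vertex item has a sensor with letters $(0,*,1)$ and laws
$$P_0=(1-t^{a_j-1},\ t^{a_j-1}-t^{a_j},\ t^{a_j}),\qquad P_1=(0,\ t^{a_j},\ 1-t^{a_j}).$$
- There are two auxiliary binary sensors. The first has $P_1(1)=1$ and $P_0(1)=t^{2bB+\kappa}$. The second has $P_0(0)=1$ and $P_1(0)=t^A$.

By the extreme point argument in Corollary 10, likelihood-ratio thresholds suffice. A constant message is never better than another option. We may thus assume that the binary sensors send their observations, and that each vertex sensor merges $*$ with either 0 or 1. Let $\mathcal C$ be the set of vertices that merge $*$ with 1. Their messages satisfy $P_0(1)=t^{a_j-1}$ and $P_1(0)=0$. The messages of all other item sensors satisfy $P_0(1)=P_1(0)=t^{a_j}$.

*Error probability.* The error is $\frac12\sum_z\min\{P_0(z),P_1(z)\}$. A message vector contributes exactly when the auxiliary sensors send 1 and 0 respectively, and the set $Z$ of items sending 0 is disjoint from $\mathcal C$. Up to factors in $[2^{-S},1]$, its probabilities under $P_1$ and $P_0$ are
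$$t^{A+b\omega(Z)}\qquad\text{and}\qquad t^{2bB+\kappa+A-|\mathcal C|-b\omega(Z)},$$
where $\omega(Z)$ is the total weight of $Z$. Put $E=A+b(B+1)$. The larger of the two exponents equals
$$E+\max\big\{\,b(\omega(Z)-B-1),\ \ b(B-1-\omega(Z))+\kappa-|\mathcal C|\,\big\}.\tag{14}$$

There are three cases.

- If $\mathcal C$ is a vertex cover of size at most $\kappa$, then $\omega(Z)\ne B$ for every contributing $Z$. Hence (14) is always at least $E$.
- If $\mathcal C$ is not a cover, some contributing $Z$ has weight $B$. For this $Z$, (14) is at most $E-1$, because $\kappa<b$.
- If $|\mathcal C|>\kappa$, let $Z$ consist of the spare item. Again (14) is at most $E-1$.

The optimal error is therefore at most $2^{S-1}t^E$ when a cover of size at most $\kappa$ exists, and at least $2^{-S-1}t^{E-1}$ otherwise. The ratio of these bounds is $2^{\ell-2S}$. The error of any returned design can be evaluated within a factor 2 in polynomial time, as in Theorem 7(b).

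We have $S=O(r^2)$, and both $n$ and $\Delta$ are at most $r^C\ell$. Taking $\ell$ to be a sufficiently large power of $r$ gives $\ell-2S-2>n^{1-\gamma}$, which proves (a).

For (b), take $\ell=2S+4$. If $c$ is small enough, the stated algorithm would decide vertex cover in time $2^{o(r)}$. This contradicts the exponential time hypothesis [10]. ∎

## 6 Conclusions

We have shown that, for conditionally independent sensors with bounded log-likelihood ratios and fixed numbers of hypotheses and messages, the error probability can be minimized to any fixed relative accuracy in polynomial time. No single divergence outside the variational class ranks all designs correctly, but a bounded number of additive statistics, taken at suitable tilts, determines the error within a factor $1\pm\varepsilon$. For unrestricted likelihood ratios, even very coarse approximation is NP-hard.

The exponents in our running times are large, and the algorithms are not practical as they stand. When the nonzero probabilities are only assumed to be at least inverse polynomial, we have $\Delta=O(\log n)$ and our scheme is quasi-polynomial. We do not know whether polynomial time is possible in that case, even for two hypotheses.
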